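# On Sequential Designs for Maximizing the Sum of the Observations When the A Priori Distributions Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit with $K$ Bernoulli arms is played $M$ times. Each time, the success probabilities are drawn afresh and independently from $K$ fixed, unknown distributions on $[0,1]$, and the number of trials is geometric with mean $n$. We show that the minimax total loss, relative to the Bayes design for the true distributions, is $\min\{nM,\sqrt{KnM\min(K,n,M)}\}$ up to logarithmic factors. With exactly $n$ trials, one unknown arm and one known arm, as in the Bradt–Karlin inspection problem, it is $\sqrt{nM}$ up to logarithmic factors.

## 1. Introduction.

We consider bandit problems in which the a priori distributions have to be learned from repeated play. There are $K\ge2$ arms, and play proceeds in $M$ successive *lots*. At the start of each lot, arm $i$ receives a new probability of success $p_i$ from a distribution $F_i$ on $[0,1]$, independently over arms and lots. Neither $p_i$ nor $F_i$ is revealed. On each trial one arm is used, and it pays one unit with probability $p_i$ and nothing otherwise. A *fixed* lot has exactly $n$ trials. A *geometric* lot ends after each trial with probability $1/n$, which amounts to discounting by $1-1/n$.

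When $F=(F_1,\dots,F_K)$ is given, two cases have classical solutions. Bradt and Karlin [1] solved the fixed case with one unknown and one known arm by means of a break-even value. Gittins and Jones [2] solved the geometric case for every $K$.

The application in [1] is to inspection, with a fraction defective that varies from lot to lot. There, knowledge of $F$ has to come from earlier lots, and these were examined only as far as the design in use required. This is Robbins's empirical Bayes question [3], asked of a sequential design. How much is lost by having to learn the Bayes design?

Let $W(F)$ be the largest expected sum obtainable in one lot when $F$ is known. A *procedure* may use all earlier observations and the numbers $K,n,M$, but not $F$. Its *deficiency* is
$$\mathcal D=M\,W(F)-E(\text{sum of the observations in all }M\text{ lots}).$$
Put
$$\Phi=\min\Big\{nM,\ \sqrt{KnM\,\min(K,n,M)}\Big\}.$$
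Our main result (Theorems 4.1 and 5.1) is that, for geometric lots and all integers $K\ge2$, $n\ge1$, $M\ge1$,
$$c\,\Phi\ \le\ \inf_{\text{procedures}}\ \sup_F\ \mathcal D\ \le\ C(\log 2KnM)^7\,\Phi. \tag{1.1}$$
Here $c$ and $C$ are absolute constants, and the $F_i$ are unrestricted. For fixed lots with one unknown and one known arm, the corresponding order is $\sqrt{nM}$ (Theorems 3.1 and 5.2).

To interpret (1.1), take $K\le n$ and ignore logarithms. While $M\le K$, the deficiency per lot is $\sqrt{Kn}$, which can be attained without using other lots at all [4]. Afterwards it is $K\sqrt{n/M}$. Thus experience begins to pay after about $K$ lots, however long the lots are. For bounded $K$ the total $\sqrt{nM}$ is already incurred when the $F_i$ are point masses, so arbitrary distributions cost only a logarithmic factor more.

Two obstacles stand in the way of such a bound. As is remarked in [1], a Bayes design for $n$ trials may involve $n$ moments of each $F_i$. Also, an error of $M^{-1/2}$ in a probability can change $W(F)$ by $n/\sqrt M$. We must therefore show that the design is learned $\sqrt n$ times more accurately than its value.

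Empirical Bayes testing with a sequential component was studied by Karunamuni [5], and estimation from the records of adaptive experiments by Adusumilli, Gu and Tao [6]. Kveton et al. [7] learn a parametric prior for Thompson sampling, and Hsu et al. [8] tune a given algorithm on sampled problems. Simchowitz et al. [9] bound the effect of a wrong prior by its total variation error times the square of the horizon.

The closest result known to us is that of Gast, Gaujal and Khun [10], who learn the Gittins design for arms that are unknown Markov chains. Their bound is $\sqrt{KM}$ multiplied by the number of states, here of order $n^2$, and by a further power of $n$. For problems such as Pandora's box, in which one observation reveals an arm, see [11].

Section 2 shows that the probability of the next success depends on few local moments of $F_i$, and constructs confidence sets for it. It uses the idea of local moment matching [12], likelihood confidence sets [13], and the potential argument of [14]. Section 3 treats one unknown arm. Optimism and variance bounds are used there as in [15], but errors are charged only after the Bayes design would have stopped. Section 4 reduces $K$ arms to one by an exact inequality. It builds on the representations of Whittle [16] and Weber [17], and on their reading as an auction in [18]. Section 5 gives the lower bounds, using changes of measure as in [19]. Section 6 returns to inspection.

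We do not settle the case of fixed lots with two or more unknown arms. The power of the logarithm has not been optimized, and no claim is made about computing time.

## 2. Learning the Probability of the Next Success.

**2.1.** Put $\Lambda=2KnM$ and $L=\log\Lambda$. The signs $\lesssim$ and $\asymp$ hide absolute constants, and $C$ may change from line to line. Define

- for fixed lots: $\beta=1$, $T=n$, $h_t=n-t$;
- for geometric lots: $\beta=1-1/n$, $T=\lceil10nL\rceil$, $h_t=n$.

In both cases $h_t=1+\beta h_{t+1}$ and $T+1\le\min(\Lambda^3,12nL)$.

Two reductions are made in proving the upper bounds.

First, let $\eta=\Lambda^{-4}$. Call a distribution *regular* if it is carried by $[\eta,1-\eta]$ and dominates $\eta$ times Lebesgue measure there. Move each $p_i$ to the nearest point of this interval, and with probability $\eta$ replace it by a uniform point of the interval. This makes $F_i$ regular. Under the natural coupling it alters each outcome with probability at most $2\eta$. If $N$ is the total number of trials, the expected sum of any procedure changes by at most $2\eta K\,EN^2\le1$, and so does $MW(F)$. We may therefore assume that the $F_i$ are regular.

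Second, our procedures use only the first $T$ observations of an arm in a lot. We pretend that thereafter the arm is *frozen*: its state no longer changes, and it succeeds with its posterior mean at that point. In the geometric case this changes the deficiency by at most $2Mn\beta^T\le1$. In the fixed case it changes nothing.

Let $\theta(p)=\arcsin\sqrt p$ and $d(p,p')=|\theta(p)-\theta(p')|$. With $d=d(p,p')$, elementary trigonometry gives
$$|p-p'|=\sin d\cdot\big\{\sqrt{p(1-p')}+\sqrt{p'(1-p)}\big\}, \tag{2.1}$$
$$(2d/\pi)^2\le|p-p'|\le d,\qquad |p-p'|\le d\,\big\{2\sqrt{p(1-p)}+d\big\}. \tag{2.2}$$
The Hellinger affinity of the two Bernoulli laws is $\cos d$. Their Kullback–Leibler divergence satisfies
$$\mathrm{kl}(p,p')\ge d^2,\qquad \mathrm{kl}(p,p')\lesssim Ld^2\quad\text{if }\eta\le p'\le1-\eta. \tag{2.3}$$
The first bound follows from Jensen's inequality, and the second from $y\log y-y+1\lesssim(1+\log^+y)(\sqrt y-1)^2$.

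The *state* of an arm is $x=(t,s)$, where the *depth* $t\le T$ is the number of its trials in the current lot and $s$ is the number of successes. Write $o=(0,0)$, and $x^+,x^-$ for the states after a success and a failure. Let $\hat p(x)=s/t$, with $\hat p(o)=1/2$.

*Block* $k$ consists of the depths with $2^k\le t+1<2^{k+1}$. For $x$ in block $k$ put
$$w(x)=w_k=20\sqrt{L/2^k},\qquad B(x,r)=\{p\in[0,1]:d(p,\hat p(x))\le r\,w(x)\}.$$
There are $\lesssim L$ blocks. In all of them $nw_k^2\ge1$ and $w_k\ge20\Lambda^{-3/2}$.

Let $b_x(p)=\binom ts p^s(1-p)^{t-s}$. For a regular $G$ put
$$u_G(x)=\int p\,b_x\,dG,\quad v_G(x)=\int(1-p)\,b_x\,dG,\quad m_G=u_G+v_G,\quad f_G=u_G/m_G .$$
Thus $f_G(x)$ is the probability of success on the next trial. Regularity and (2.3) give
$$m_G(x)\ge\eta\Big(\frac1{t+1}-2\eta\Big)\ge\Lambda^{-8},\qquad b_x(p)\le\Lambda^{-200}\ \text{ for }p\notin B(x,1). \tag{2.4}$$
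Hence the posterior mass outside $B(x,1)$ is at most $\Lambda^{-192}$. By (2.2), $f_G(x)\in B(x,2)$.

**2.2.** A *cell* is a nonempty set consisting of all states of depth less than $T$, in one block $k$, for which $\theta(\hat p(x))\in[jw_k,(j+1)w_k)$ for a given integer $j$. Its *window* is $\{p:|\theta(p)-jw_k|\le2w_k\}$. The window contains $B(x,1)$ for every $x$ in the cell.

**Lemma 2.1.** *For each cell there are an integer $\nu\lesssim L$, vectors $\mu(G)\in[-1,1]^\nu$, and vectors $\psi_1(x),\psi_0(x)$ of norm at most $\Lambda^C$, such that for all regular $G$ and all $x$ in the cell,*
$$|u_G(x)-\psi_1(x)\cdot\mu(G)|\le\Lambda^{-100},\qquad |v_G(x)-\psi_0(x)\cdot\mu(G)|\le\Lambda^{-100}.$$

**Proof.** Substitute $p=\sin^2\theta$ and $\theta=jw_k+2w_kz$. Then $pb_x(p)$ and $(1-p)b_x(p)$ are entire functions of $z$. By the binomial theorem their moduli are at most
$$(|\sin\theta|^2+|\cos\theta|^2)^{t+1}=(\cosh2\,\mathrm{Im}\,\theta)^{t+1}\le e^{2(t+1)(\mathrm{Im}\,\theta)^2}.$$
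This is at most $\Lambda^C$ for $|z|\le2$. By Cauchy's estimates, Taylor polynomials with $\nu\lesssim L$ terms approximate both functions within $\Lambda^{-200}$ on $[-1,1]$.

Take for $\psi_1,\psi_0$ their coefficients, and for $\mu(G)$ the integrals of $1,z,\dots,z^{\nu-1}$ over the window. By (2.4), the rest of $[0,1]$ contributes at most $\Lambda^{-200}$. ∎

**Lemma 2.2.** *Each cell can be divided into $\lesssim L^4$ pieces with the following property. For all regular $G$ and $F$, each of $f_G$, $1-f_G$ and $m_G/m_F$ varies by at most an absolute factor on a piece.*

**Proof.** Let $\|(a,a')\|$ be the oscillation of $a\log p+a'\log(1-p)$ over the part of the window that lies in $[\eta,1-\eta]$. This is a seminorm on the plane.

For $(a,a')=(s,t-s)$ the function equals a constant minus $t\,\mathrm{kl}(\hat p,p)$. By (2.3), $\|(s,t-s)\|\lesssim tLw_k^2\lesssim L^2$ throughout the cell. Comparing areas, we can divide the cell into $\lesssim L^4$ pieces of diameter at most 1.

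If $x$ and $x'$ lie in one piece, then $b_x/b_{x'}$ is within a factor $e$ of a constant on that part of the window. Now $u_G,v_G\ge\Lambda^{-12}$, while the contribution from outside the window is at most $\Lambda^{-200}$. So $u_G(x)/u_G(x')$ and $v_G(x)/v_G(x')$ are both within an absolute factor of that constant, which does not depend on $G$. ∎

**2.3.** Cover $[-1,1]^\nu$ by cubes of side $\Lambda^{-C}$. By Lemma 2.1 and (2.4), each cell then has a finite set $\mathcal N$ of regular distributions, with $\log|\mathcal N|\lesssim L^2$, that approximates in the following sense. For every regular $F$ there is an $F^\circ\in\mathcal N$ with $|f_F-f_{F^\circ}|\le\Lambda^{-50}$ on the cell. Put $A=2\log(\Lambda^{20}|\mathcal N|)$.

Fix an arm and a cell. Let $\mathcal L(G)$ be the log-likelihood of the outcomes observed so far from states in this cell, an outcome from $x$ being treated as Bernoulli with mean $f_G(x)$. At the start of each lot, *retain* those $G\in\mathcal N$ for which $\mathcal L(G)\ge\max_{\mathcal N}\mathcal L-A-1$. For $x$ in the cell, define
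$$\mathcal C(x)=\{f\in B(x,2):|f-f_G(x)|\le\Lambda^{-50}\text{ for some retained }G\}.$$
These sets are nonempty and compact, and they are kept unchanged during the lot.

Let $F$ now denote the true distribution for this arm. Call the sets *valid* if $f_F(x)\in\mathcal C(x)$ at all states of depth less than $T$. For the analysis put
$$\omega(x)=\max_{f\in\mathcal C(x)}d(f,f_F(x))\le4w(x),\qquad \varphi(x)=\int\frac{w(x)}{w(x)+d(p,\hat p(x))}\,dF(p).$$

**Lemma 2.3.** *Under any procedure, with probability at least $1-\Lambda^{-13}$, the sets are valid for all arms and lots. Moreover, for each arm,*
$$E\sum\varphi(x)\,\omega(x)^2\lesssim L^{10}, \tag{2.5}$$
*where the sum extends over all trials of that arm, in all lots, made from states $x$ of depth less than $T$.*

**Proof.** Given all earlier observations, a trial from $x$ succeeds with probability $f_F(x)$. Since $\cos d\le e^{-d^2/2}$, the process
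$$\exp\tfrac12\Big\{\mathcal L(G)-\mathcal L(F)+\sum d\big(f_G(x),f_F(x)\big)^2\Big\}$$
is a supermartingale, the sum being over the trials made so far in the cell. There are at most $\Lambda^7$ pairs of an arm and a cell. By Ville's inequality, outside an event of probability $\Lambda^{-13}$, the expression in braces is at most $A$ at all times, for all arms and cells and all $G\in\mathcal N$. Assume that this holds.

A cell receives at most $MT\le\Lambda^4$ trials, so $|\mathcal L(F^\circ)-\mathcal L(F)|\le1$. It follows that $F^\circ$ is always retained, which proves validity. It also follows that every retained $G$ satisfies
$$\sum_{\text{earlier lots}}d\big(f_G(x),f_F(x)\big)^2\le2A+2. \tag{2.6}$$

Fix a piece, and list the states of the trials made in it as $x_1,x_2,\dots$. For each $j$ choose $G_j$, retained in the lot of trial $j$, such that
$$\omega(x_j)\le d_j(x_j)+2\Lambda^{-25},\qquad\text{where } d_j(x)=d\big(f_{G_j}(x),f_F(x)\big).$$
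The current lot contributes at most $2^k(4w_k)^2\lesssim L$ to a sum of the $d_j^2$. Hence (2.6) gives
$$\sum_{i\le j}d_j(x_i)^2\lesssim L^2. \tag{2.7}$$

By (2.1) and Lemma 2.2 there is a number $c_j\le\Lambda^{12}$ such that, throughout the piece,
$$d_j\asymp c_j\,|f_{G_j}-f_F|\,\frac{m_{G_j}}{m_F}=c_j\,\frac{|(1-f_F)u_{G_j}-f_Fv_{G_j}|}{m_F}.$$
By Lemma 2.1 the last expression is within $\Lambda^{-80}$ of $|a_j\cdot\psi(x)|$, where
$$a_j=c_j\,\mu(G_j),\qquad \psi=\{(1-f_F)\psi_1-f_F\psi_0\}/m_F .$$
All these vectors have norm at most $\Lambda^{C_0}$, for an absolute constant $C_0$.

Let $P_j=\Lambda^{-2C_0}\mathrm{Id}+\sum_{i\le j}\psi(x_i)\psi(x_i)^{\top}$. By (2.7), $a_j^\top P_ja_j\lesssim L^2$. Therefore
$$(a_j\cdot\psi(x_j))^2\lesssim L^2\,\psi(x_j)^\top P_j^{-1}\psi(x_j)=L^2\Big(1-\frac{\det P_{j-1}}{\det P_j}\Big)\le L^2\log\frac{\det P_j}{\det P_{j-1}}.$$
The logarithms sum to $\lesssim\nu L\lesssim L^2$. So $\sum\omega^2\lesssim L^4$ on a piece, and $\sum\omega^2\lesssim L^8$ on a cell.

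For fixed $p$, the maxima of $w_k/(w_k+d(p,\hat p(x)))$ over the cells of block $k$ sum to $\lesssim L$, by comparison with the harmonic series. Thus the maxima of $\varphi$ over all cells sum to $\lesssim L^2$. This bounds the sum in (2.5) by $CL^{10}$. On the exceptional event the sum is at most $3\Lambda^4$, which contributes less than 1 to the expectation. ∎

## 3. The Case of One Known and One Unknown Arm.

In this section a single arm with regular distribution $F$ competes with a known payment $\lambda\in[0,1]$ per trial. We write $f=f_F$. Both kinds of lot are treated, since the geometric case is needed in Section 4.

**3.1.** Let $x_0=o,x_1,\dots$ be the successive states of the arm. The *gain* of a stopping rule $\sigma$ is $E\sum_{t<\sigma}\beta^t(f(x_t)-\lambda)$. The largest gain from state $x$ is $U(x,\lambda)=V(x,\lambda)^+$, where
$$V(x,\lambda)=f(x)-\lambda+\beta\{f(x)U(x^+,\lambda)+(1-f(x))U(x^-,\lambda)\}.$$
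At depth $T$ we put $V=h_T(f-\lambda)$. The root $Q(x)$ of $V(x,\cdot)$ is the break-even value of [1] in the fixed case and the Gittins index in the geometric case. In the fixed case no decision is made at depth $T$.

Let $\bar p(x)=\max B(x,3)$. Put $\bar V=h_T(\bar p-\lambda)$ at depth $T$. At smaller depths define
$$\bar V(x,\lambda)=\min\Big\{h_t(\bar p(x)-\lambda),\ \max_{g\in\mathcal C(x)}\big[g-\lambda+\beta\{g\bar U(x^+,\lambda)+(1-g)\bar U(x^-,\lambda)\}\big]\Big\},$$
where $\bar U=\bar V^+$. At any state where a decision is made, $\bar V(x,\cdot)$ is continuous and strictly decreasing. Its root $\bar Q(x)\in[0,\bar p(x)]$ is the *upper index*. It is computed from the observations alone.

A *$\lambda$-rule* is either of two rules: continue while $\bar Q(x_t)>\lambda$, or continue while $\bar Q(x_t)\ge\lambda$. Its *loss* $\ell$ is $U(o,\lambda)$ minus its gain. Through Lemma 3.4 we assume that the sets $\mathcal C(x)$ are valid.

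**Lemma 3.1.** *We have $Q\le\bar Q$ and*
$$h_t(f(x)-\lambda)^+\le U(x,\lambda)\le\bar U(x,\lambda)\le h_t(\bar p(x)-\lambda)^+ .$$

**Proof.** The first inequality of the display follows by continuing throughout, and the last holds by definition.

Suppose that $t<T$ and $\lambda>\bar p(x)$. Then $d(f(x),\lambda)\ge w(x)$, so $\lambda-f(x)\ge\Lambda^{-3}$ by (2.2). The posterior probability of $p>\lambda$ is at most $\Lambda^{-192}$. Hence $V(x,\lambda)\le-\Lambda^{-3}+n\Lambda^{-192}<0$, and so $Q\le\bar p$.

Since $V(x,\cdot)$ has Lipschitz constant $h_t$, it follows that $V\le h_t(\bar p-\lambda)$ whenever $V\ge0$. Backward induction, with $g=f(x)$, now shows that $\bar V\ge V$ whenever $V\ge0$. This gives the remaining assertions. ∎

**3.2.** Fix $\lambda$ and a $\lambda$-rule with stopping time $\sigma^\circ$, and omit $\lambda$ from $\bar U$. Let $\tau^\circ\le\sigma^\circ$ be the optimal stopping time, which stops as soon as $Q(x_t)\le\lambda$.

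Call the path *typical* if the true $p$ lies in $B(x_t,1)$ for all $t\le T$. By (2.4), this fails with probability at most $\Lambda^{-190}$. Let $\xi$ be the first $t$ at which $B(x_0,1),\dots,B(x_t,1)$ have no common point. On a typical path $\xi>T$. Put
$$\sigma=\min(\sigma^\circ,T,\xi),\qquad \tau=\min(\tau^\circ,\sigma),\qquad \Gamma(a,a')=\sum_{a\le t<a'}\beta^t(f(x_t)-\lambda).$$
Since $\ell=-E\Gamma(\tau^\circ,\sigma^\circ)$, and since $U(x_\tau,\lambda)=0$ when $\tau<\sigma$, we have
$$\ell\le-E\Gamma(\tau,\sigma)+\Lambda^{-8},\qquad E\Gamma(\tau,\sigma)\le0,\qquad E\beta^\sigma\bar U(x_\sigma)\le\Lambda^{-8}. \tag{3.1}$$
The small terms come from atypical paths and, in the geometric case, from $\beta^T\le\Lambda^{-10}$.

For $t<\sigma$ we have $\bar U(x_t)=\bar V(x_t)$. Write $f_t=f(x_t)$ and $\omega_t=\omega(x_t)$, and put
$$J_t=\beta\,|\bar U(x_t^+)-\bar U(x_t^-)|,\qquad \delta_t=\omega_t\big\{2\sqrt{f_t(1-f_t)}+\omega_t\big\}(1+J_t).$$
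The definition of $\bar V$ and (2.2) give
$$\bar U(x_t)\le f_t-\lambda+\delta_t+\beta E_t\bar U(x_{t+1}), \tag{3.2}$$
where $E_t$ is expectation given the path up to $t$.

Let $k^*$ be the last block containing a depth less than $T$, and put
$$\tau_k=\min\{\sigma,\max(\tau,2^k-1)\},\qquad H_k=\int\frac{L}{w_k+d(p,\lambda)}\,dF(p).$$
The trials $\tau_k\le t<\tau_{k+1}$ are those of block $k$ that the rule makes after the Bayes design has stopped. The numbers $H_k$ increase with $k$, and $H_0\gtrsim1$.

Fix $\rho\ge1/\Lambda$. Let $k_0$ be the least $k\le k^*$ with $H_k>\rho$, or $k^*+1$ if there is none. Put
$$S_k=E\sum_{\tau_k\le t<\tau_{k+1}}\beta^t\delta_t,\qquad S=\sum_{k=k_0}^{k^*}S_k .$$

**Lemma 3.2.** *We have $\ell\lesssim\rho+S$. For $k_0\le k\le k^*$ and $j\in\{k,k+1\}$,*
$$E\beta^{\tau_j}\bar U(x_{\tau_j})\lesssim S+H_k .$$

**Proof.** We first show that
$$-E\Gamma(\tau,\tau_j)\lesssim H_k\qquad(j\le k+1). \tag{3.3}$$
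In this expectation $f(x_t)$ may be replaced by $p$. Consider a typical path with $p<\lambda$, and write $d=d(p,\lambda)$.

A trial from $x_t$ requires $\lambda\le\bar p(x_t)$, and hence $d\le4w(x_t)$. So the number of trials in blocks up to $k$ is $\lesssim L/(w_k+d)^2$. Each costs $\lambda-p\le d$. Paths with $p\ge\lambda$ cost nothing, and atypical paths contribute at most $T\Lambda^{-190}$. This proves (3.3).

Summing (3.2) and using (3.1), we obtain for $j\ge k_0$
$$0\le E\beta^{\tau_j}\bar U(x_{\tau_j})\le E\Gamma(\tau_j,\sigma)+S+\Lambda^{-8}. \tag{3.4}$$
For $j=k_0$ this bounds $-E\Gamma(\tau_{k_0},\sigma)$ by $S+\Lambda^{-8}$. Also $-E\Gamma(\tau,\tau_{k_0})\lesssim\rho$, by (3.3) and the choice of $k_0$; the sum is empty if $k_0=0$. The first assertion now follows from (3.1).

For the second, write
$$E\Gamma(\tau_j,\sigma)=E\Gamma(\tau,\sigma)-E\Gamma(\tau,\tau_j)\le CH_k$$
and substitute in (3.4). ∎

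The next lemma shows that an error at a state matters less the farther that state is from $\lambda$. Put
$$\kappa(x)=\frac{w(x)}{w(x)+d(\hat p(x),\lambda)},\qquad I_k=E\sum_{\tau_k\le t<\tau_{k+1}}\beta^t\kappa(x_t)\,\omega_t^2 .$$

**Lemma 3.3.** *For $k_0\le k\le k^*$,*
$$S_k\lesssim\sqrt{L\,nw_k\,I_k\,(S+H_k)}+nw_kI_k .$$

**Proof.** Condition on the path up to $\tau_k$, and suppose that $\tau_k<\tau_{k+1}$. Write $y=x_{\tau_k}$, $z=x_{\tau_{k+1}}$, $w=w_k$ and $h=h_{\tau_k}$. Let $E'$ denote the conditional expectation, and put
$$\langle g\rangle=E'\sum_{\tau_k\le t<\tau_{k+1}}\beta^{t-\tau_k}g_t,\qquad I=\langle\omega^2\rangle .$$
Then $\langle1\rangle\le\min(h,2^k)$ and $I\lesssim L$.

Let $[\alpha,\alpha']=B(y,6)$, $\gamma=\alpha'-\alpha\le12w$, and $R=h\gamma\lesssim nw$. The trials in question have $t<\xi$, so $\hat p(x_t)\in B(y,2)$. One more observation moves $\theta(\hat p)$ by at most $w$. Thus $f$ and $\bar p$ lie in $[\alpha,\alpha']$ at $x_t$ and at $x_t^\pm$. By Lemma 3.1, the function
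$$Y(x)=\bar U(x)-h_t(\alpha-\lambda)^+,\qquad x=(t,s),$$
takes values in $[0,R]$ at all these states.

From (3.2) and $h_t=1+\beta h_{t+1}$ we get $Y(x_t)\le\gamma+\delta_t+\beta E_tY(x_{t+1})$. Consequently
$$f_t(1-f_t)J_t^2=\beta^2\,\mathrm{Var}_tY(x_{t+1})\le\beta E_tY(x_{t+1})^2-Y(x_t)^2+2R(\gamma+\delta_t).$$
Summation gives
$$\langle f(1-f)J^2\rangle\le RX+2R\langle\delta\rangle,\qquad\text{where } X=E'\beta^{\tau_{k+1}-\tau_k}Y(z)+2\gamma\langle1\rangle. \tag{3.5}$$

We also need to bound $\chi_t=2\sqrt{f_t(1-f_t)}+\omega_t$. Let $w'=\min(w,\pi/4)$. Since $f_t\in B(y,4)$, moving $\theta(f_t)$ by $w'$ in the direction of $\pi/4$ gives another point of $[\alpha,\alpha']$. By (2.1),
$$\gamma\gtrsim w'\big\{\sqrt{f_t(1-f_t)}+w'\big\}\gtrsim w'\chi_t .$$
As $\chi_t\le3$ and $1/w'\lesssim nw$, it follows that $\chi_t^2\lesssim nw\gamma$.

Now $\delta_t=\omega_t\chi_t+2\omega_t\sqrt{f_t(1-f_t)}\,J_t+\omega_t^2J_t$, and $J_t\le R$. The Schwarz inequality and (3.5) give
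$$\langle\delta\rangle\lesssim\sqrt{nwXI}+\sqrt{RI\langle\delta\rangle}+RI,$$
and therefore
$$\langle\delta\rangle\lesssim\sqrt{nwXI}+RI. \tag{3.6}$$

*Case I:* $d(\hat p(y),\lambda)\le12w$. Here $\kappa(y)\asymp1$ and $\gamma\langle1\rangle\lesssim w2^k\lesssim L/w$. Moreover $Y\le\bar U$.

*Case II:* $d=d(\hat p(y),\lambda)>12w$. Since the rule continues at $y$, we have $\lambda\le\bar p(y)$. Hence $\theta(\alpha)-\theta(\lambda)=d-6w\ge d/2$.

The derivative $\sin2\theta$ of $\sin^2\theta$ is concave and nonnegative on $[0,\pi/2]$. The interval $[\theta(\alpha),\theta(\alpha')]$ is at most twice as long as $[\theta(\lambda),\theta(\alpha)]$. So the maximum of this derivative on the first interval is at most six times its mean on the second. This yields $\gamma\lesssim(w/d)(\alpha-\lambda)$. By Lemma 3.1,
$$R\lesssim\kappa(y)\,\bar U(y).$$
Also $X\le3R$ and $RI\lesssim\sqrt{L\,nw\,RI}$.

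In both cases (3.6) therefore gives
$$\langle\delta\rangle\lesssim\sqrt{L\,nw\,\kappa(y)I\,X'}+nw\,\kappa(y)I,$$
where
$$X'=\bar U(y)+E'\beta^{\tau_{k+1}-\tau_k}\bar U(z)+(L/w)\,\mathbf 1_{\text{Case I}} .$$

On a typical path, Case I implies $d(p,\lambda)\le13w$. The latter event has probability at most $14wH_k/L$. With Lemma 3.2 this gives
$$E[\beta^{\tau_k}X';\ \tau_k<\tau_{k+1}]\lesssim S+H_k .$$
Finally, $\kappa(x_t)\asymp\kappa(y)$ for the trials in question. Multiply the bound for $\langle\delta\rangle$ by $\beta^{\tau_k}$, take expectations, and apply the Schwarz inequality. ∎

**Lemma 3.4.** *For every $\lambda\in[0,1]$, either $\lambda$-rule, and every $\rho\ge1/\Lambda$,*
$$\ell\lesssim\rho\,\mathbf 1\{\sigma^\circ>0\}+\frac{nL^3}{\rho}\,E\sum_{t<\min(\sigma^\circ,T)}\beta^t\varphi(x_t)\,\omega(x_t)^2 .$$

**Proof.** If the rule takes no observation, neither does the optimal rule, and $\ell=0$.

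Otherwise let $\Psi=n\sum_{k=k_0}^{k^*}w_kH_kI_k$. Since $H_k>\rho$ in this range, we have $n\sum w_kI_k\le\Psi/\rho$. Summing Lemma 3.3 over the $\lesssim L$ blocks gives
$$S\lesssim L\sqrt{S\Psi/\rho}+L\sqrt\Psi+\Psi/\rho .$$
Hence $S\lesssim\rho+L^2\Psi/\rho$.

By the triangle inequality,
$$\frac{w}{w+d(p,\lambda)}\cdot\frac{w}{w+d(\lambda,\hat p)}\le\frac{w}{w+d(p,\hat p)} .$$
Thus $w_kH_k\kappa(x)\le L\varphi(x)$ for $x$ in block $k$. Lemma 3.2 completes the proof. ∎

The weight $\varphi$ does not involve $\lambda$. This is what allows $\lambda$ to change from lot to lot.

**Theorem 3.1.** *Consider $M$ fixed lots and two arms. The first has an arbitrary unknown distribution $F$. The second has a known probability of success $q_l$ in lot $l$, where $q_1,\dots,q_M\in[0,1]$ are arbitrary. Let $W(F,q)$ be the Bayes value of one lot. Use the first arm while $\bar Q>q_l$, and the second for the rest of the lot. Then*
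$$\sum_{l=1}^MW(F,q_l)-E(\text{sum of the observations})\le C(\log4nM)^7\sqrt{nM}.$$

**Proof.** By [1, Lemma 4.1], a Bayes design need never leave the known arm. So $W(F,q)=nq+U(o,q)$.

Condition on the earlier lots and apply Lemma 3.4 when the sets are valid. Otherwise bound the loss by $n$. By Lemma 2.3, the total is $\lesssim M\rho+nL^{13}/\rho+1$. Take $\rho=L^{13/2}\sqrt{n/M}$. ∎

## 4. The Case of K Unknown Arms.

Lots are now geometric. The *upper index procedure* computes $\bar Q_i$ for each arm at the start of each lot. On every trial it uses an arm whose current upper index is largest, with ties going to the smallest label.

Fix a lot and condition on the earlier ones. Generate in advance an independent sequence of observations for each arm. Mark each observation independently with probability $1/n$, and let the lot end when a marked observation is taken. Let $N_i$ be the position of the first mark of arm $i$. Put
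$$Z_i=\min_{t<N_i}Q_i(x_{i,t}),\qquad \bar Z_i=\min_{t<N_i}\bar Q_i(x_{i,t}),\qquad \lambda_i=\max_{j\ne i}\bar Z_j .$$
Note that $\lambda_i$ is independent of the sequence and the marks of arm $i$.

**Lemma 4.1.** *The trials made on arm $i$ are exactly those of a $\lambda_i$-rule, cut off at that arm's first mark. Which of the two $\lambda_i$-rules applies is determined by the other arms. The lot is ended by an arm with the largest $\bar Z_i$.*

**Proof.** Give arm $j$ the priority $(\bar Q_j,-j)$, ordered lexicographically, so that different arms never tie. Let $\lambda^*$ be the largest of the pairs $(\bar Z_j,-j)$ with $j\ne i$.

While the lot lasts, the arm attaining $\lambda^*$ has priority at least $\lambda^*$. So arm $i$ is never used at a priority below $\lambda^*$.

Suppose next that an arm $j\ne i$ ends the lot. At some time it was used at priority $(\bar Z_j,-j)\le\lambda^*$. The priority of arm $i$ had then already fallen below $\lambda^*$.

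Thus arm $i$ is used until it either takes its marked observation or falls below $\lambda^*$. The first happens exactly when $(\bar Z_i,-i)>\lambda^*$. ∎

Let $\ell_i$ be the loss of this $\lambda_i$-rule in the one-armed problem for $F_i$. It is a function of the other arms' sequences and marks.

**Lemma 4.2.** *If $\bar Q_i\ge Q_i$ for all $i$, then*
$$W(F)-E(\text{sum in the lot})\le\sum_iE\ell_i. \tag{4.1}$$
*The left side is also $\lesssim\sqrt{LKn}$.*

**Proof.** Under any rule, the expected number of trials made on an arm is $n$ times the probability that its marked observation is taken.

The function $U_i(o,\cdot)$ is piecewise linear and vanishes at 1. Except at finitely many points, its slope is minus the expected number of trials of the optimal rule, that is, $-nP(Z_i>\lambda)$. Hence
$$U_i(o,\lambda)=nE(Z_i-\lambda)^+ .$$

By Lemma 4.1, the expected sum received from arm $i$, given the other arms, is
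$$U_i(o,\lambda_i)-\ell_i+n\lambda_i\,P(i\text{ ends the lot}\mid\text{other arms}).$$
Let $i^*$ be the arm that ends the lot. Adding over $i$ gives
$$E(\text{sum in the lot})=nE\Big[\lambda_{i^*}+\sum_i(Z_i-\lambda_i)^+\Big]-\sum_iE\ell_i. \tag{4.2}$$

The same identity holds when the true indices are used in place of the upper indices. Then every $\ell_i$ is zero, and the bracket equals $\max_iZ_i$. That design is optimal by the theorem of Gittins and Jones [2], so $W(F)=nE\max_iZ_i$.

With the upper indices, the bracket in (4.2) is at least $\max(Z_{i^*},\lambda_{i^*})$. For $j\ne i^*$ we have $Z_j\le\bar Z_j\le\lambda_{i^*}$. So the bracket is at least $\max_iZ_i$, and (4.1) follows.

For the last assertion, observe that $\max_iZ_i\le\bar Z_{i^*}$, which is at most the upper index at the last trial. Each trial is the last with probability $1/n$. Therefore $W(F)\le E\sum\bar Q$, the sum being over the trials of the lot. The left side of (4.1) is thus at most
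$$E\sum(\bar p-f)\le5E\sum w .$$
At depth $t$ we have $w\lesssim\sqrt{L/(t+1)}$, and for a frozen arm $w\lesssim n^{-1/2}$. The lot has mean length $n$, so the Schwarz inequality gives the bound $C\sqrt{LKn}$. ∎

**Theorem 4.1.** *For geometric lots and arbitrary distributions $F_1,\dots,F_K$ on $[0,1]$, the upper index procedure has deficiency*
$$\mathcal D\le C(\log2KnM)^7\,\Phi .$$

**Proof.** By Lemma 2.3, lots with invalid sets contribute at most $nM\Lambda^{-13}\le1$. In the other lots, apply (4.1). Then apply Lemma 3.4 to each $\ell_i$, conditionally on the other arms.

By Lemma 4.1, the discounted sum in Lemma 3.4 is the expected sum over the trials actually made on arm $i$. Likewise, the indicator there is 1 exactly when arm $i$ is used in the lot. The expected number of arms used is at most $\min(K,n)$. Summing over lots and using (2.5), we obtain
$$\mathcal D\lesssim\rho M\min(K,n)+KnL^{13}/\rho+1 .$$

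The procedure does not depend on $\rho$. Taking $\rho=L^{13/2}\sqrt{Kn/(M\min(K,n))}$ gives
$$\mathcal D\lesssim L^{13/2}\sqrt{KnM\min(K,n)} .$$
The last assertion of Lemma 4.2 gives $\mathcal D\lesssim M\sqrt{LKn}$, and trivially $\mathcal D\le nM$. The least of these three bounds proves the theorem. ∎

## 5. The Sharpness of the Bounds.

The reductions of Section 2 are not used here.

**Theorem 5.1.** *For geometric lots and all $K\ge2$, $n\ge1$, $M\ge1$, every procedure has $\sup_F\mathcal D\ge c\,\Phi$.*

**Proof.** Let $p_1=1/2$ always. Measure the *gain* from any other arm by the expected sum of $p_i-1/2$ over its trials. We choose $F$ at random and bound the average deficiency. Put $m=\max(K,M)$.

*I: $n\ge512m$.* Let
$$\varepsilon=\frac1{8m},\qquad \Delta=\frac2{\sqrt{\varepsilon n}}\le\frac14,\qquad a=\frac1{400}.$$
Each arm $i\ge2$ is made *promising*, once for all lots, independently with probability $a$. In a given lot a promising arm is *good*, with $p_i=\frac12+\Delta$, with probability $\varepsilon$. In all other cases $p_i=\frac12-\Delta$.

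A player who knows $F$ can try the promising arms in turn, and then use arm 1. He leaves an arm when its failures exceed its successes by $\lceil1/\Delta\rceil$. An arm that is not good then takes at most $\Delta^{-2}$ trials on average. A good arm never reaches this boundary with probability at least $1-e^{-4}>3/4$.

Each arm tried therefore gains at least $\frac34\varepsilon n\Delta-1/\Delta=2/\Delta$. It ends the lot with probability at most $\varepsilon+1/(n\Delta^2)=5\varepsilon/4$. So every promising arm is reached with probability at least $1/2$. The average Bayes gain per lot is thus at least $(K-1)a/\Delta$.

Now take any procedure, and allow it to see all parameters of earlier lots. Condition on the past and on the other arms' parameters. Let $N$ be the number of trials of arm $i$ in the current lot, and let $E_\pm$ refer to $p_i=\frac12\pm\Delta$.

The arm ends the lot with probability $E_\pm N/n$. The divergence of the law under $E_-$ from that under $E_+$ is at most $22\Delta^2E_-N$. Divergence dominates squared Hellinger distance, so
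$$\big(\sqrt{E_+N/n}-\sqrt{E_-N/n}\big)^2\le22\Delta^2E_-N .$$
Hence $E_+N\le(2+44n\Delta^2)E_-N$.

If the arm has never been good before, it is good now with probability at most $a\varepsilon$. Since $a\varepsilon(2+44n\Delta^2)\le178a<1/2$, its gain is then not positive. It has been good before with probability at most $a\varepsilon M\le a/8$, and its gain is then at most $\varepsilon n\Delta=4/\Delta$.

So the procedure gains at most $(K-1)a/(2\Delta)$ per lot. Its average deficiency is at least
$$\frac{M(K-1)a}{2\Delta}\gtrsim KM\sqrt{n/m}\ge\Phi .$$

*II: $n<512m$.* Form $r=\min(K-1,\lceil n/12\rceil)$ disjoint groups, each of $b=\lfloor(K-1)/r\rfloor$ arms, from the arms $i\ge2$. Give any remaining arms $p_i=0$. Put
$$\delta=\min\Big\{\frac12,\sqrt{\frac{nb}{8M}}\Big\},\qquad \varepsilon_\pm=\frac{1\pm\delta}{n+1}.$$
Independently in each group, with probability $1/3$, one uniformly chosen arm is *distinguished*; otherwise none is. The arms in the groups have $p_i\in\{0,1\}$. The probability of $p_i=1$ is $\varepsilon_+$ for a distinguished arm and $\varepsilon_-$ for the others.

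Trying an arm in a lot gains at most
$$\tfrac12\{n\varepsilon_\pm-(1-\varepsilon_\pm)\}=\pm\delta/2 .$$
Equality holds if the arm is kept after a success and dropped after a failure. It then ends the lot with probability at most $3/n$. A player who knows $F$ thus reaches each distinguished arm with probability at least $3/4$.

Fix a group, and condition on which arms are distinguished in the other groups. Let $T_i\le M$ be the number of lots in which the procedure tries arm $i$ of this group. Let $E_0$ refer to no distinguished arm, and $E_i$ to arm $i$ being distinguished. Put $y=\sum_iE_0T_i$. The group's contribution to the average deficiency is at least
$$\frac\delta2\Big\{\frac23\,y+\frac13\Big(\frac34M-\frac1b\sum_iE_iT_i\Big)\Big\}. \tag{5.1}$$

Only the first trial of an arm in a lot is informative, and $\mathrm{kl}(\varepsilon_-,\varepsilon_+)\le16\delta^2/n$. Pinsker's inequality gives
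$$E_iT_i\le E_0T_i+M\sqrt{8\delta^2E_0T_i/n}.$$
Averaging, $b^{-1}\sum_iE_iT_i\le y+\sqrt{yM}$. Since $y-\sqrt{yM}\ge-M/4$, the quantity (5.1) is at least $\delta M/12$.

The average deficiency is therefore $\gtrsim\min\{rM,\sqrt{rKnM}\}$. As $r\asymp\min(K,n)$, the second term is $\gtrsim\Phi$. If $n\le512K$, the first is $\gtrsim nM\ge\Phi$. Otherwise $n<512M$, and the first is $\gtrsim KM\gtrsim K\sqrt{nM}\ge\Phi$. ∎

**Theorem 5.2.** *In the setting of Theorem 3.1 with all $q_l=1/2$, every procedure has deficiency at least $\sqrt{nM}/32$ for some $F$.*

**Proof.** Let $F$ be a point mass at $\frac12\pm\Delta$, with $\Delta=1/(8\sqrt{nM})$. Let $N$ be the total number of trials of the unknown arm. The two deficiencies are $\Delta E_-N$ and $\Delta(nM-E_+N)$. By Pinsker's inequality,
$$E_+N-E_-N\le nM\sqrt{11nM\Delta^2}\le nM/2 .$$
So the two deficiencies sum to at least $\Delta nM/2$. ∎

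## 6. An Application to Inspection.

Consider the inspection problem of [1, Section 5], with the process distribution unknown. Each of $M$ lots contains $n$ items. The probability $p$ of a defect is drawn from $F$ independently for each lot. An undetected defective costs one unit. Inspecting an item of lot $l$, and replacing it if necessary, costs a known amount $q_l\in[0,1]$. Inspection of a lot may be stopped at any time, and nothing is learned about the items passed.

A stopping rule $\sigma$ has expected cost
$$n\int p\,dF-E\sum_{t<\sigma}(p-q_l).$$
Its excess over the Bayes cost is therefore its loss in the sense of Section 3, with a defective counted as a success.

By Theorem 3.1, the plan of inspecting while $\bar Q>q_l$ has total expected cost within
$$C(\log4nM)^7\sqrt{nM}$$
of the best plan for the true process distribution, whatever that distribution and the costs $q_l$ may be. By Theorem 5.2, no plan can guarantee less than $\sqrt{nM}/32$ for every $F$ when all $q_l=1/2$. Apart from logarithms, the worst-case price of not knowing the process distribution depends only on the total number of items, and not on how they are divided into lots.
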